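# Complexity of model checking for regular fragments of inquisitive propositional and modal logic

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

In this paper we study how the complexity of model checking in *inquisitive propositional logic* InqB and *inquisitive modal logic* InqM depends on the available connectives. Our main result classifies all propositional fragments generated by conjunction, inquisitive disjunction and finitely many *regular* connectives.

Inquisitive logics interpret statements and questions at *information states*, that is, sets of worlds. Questions are formed with the inquisitive disjunction ⩔, while implication quantifies over substates. Many further operations are definable, such as the polar question $?X := X ⩔ \neg X$ and the dependency $?X\to{?Y}$. Each finite set $\mathcal B$ of definable connectives generates, together with ∧ and ⩔, a fragment with its own model checking problem $\mathrm{MC}(\mathcal B)$.

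Grilletti and Ciardelli [7] proved that model checking for InqB and InqM is PSPACE-complete. This is the case $\mathcal B=\{\bot,\to\}$. For the related team logics, fragments given by subsets of the primitive operators are studied in [5, 6, 8]. Müller and Vollmer [12] classified modal dependence logic with arbitrary Boolean connectives, evaluated at the current team. They asked for a study of arbitrary sets of team connectives, such as implication. The idea of letting formulas define connectives goes back to Kuznetsov and Raţă (see [2]).

We call a connective *regular* if its definition avoids at least one of three features: the constant ⊥; a ⩔ in the scope of an implication; an implication in an antecedent, other than a negation or part of one. We prove the following.

- If every member of $\mathcal B$ is regular, then $\mathrm{MC}(\mathcal B)$ is **in P, NP-complete, coNP-complete or PSPACE-complete**. Two preservation properties determine the case (Theorem 17), and they are decidable for regular connectives (Proposition 21). Adding the modalities gives a polynomial-time Turing equivalent problem.
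- In the theorem of [7], implication can be replaced by *any* ⊥-free connective that is not equivalent to truth or to a combination of ∧ and ⩔ (Corollary 18).
- Regularity cannot be dropped. If P ≠ NP, some single connective gives a problem that is outside P and is neither NP-hard nor coNP-hard (Theorem 20).

Our lower bounds build on the switching models of [5, 7] and on the idea, from [7], of using an inquisitive disjunction to detect that a state has lost a world. The last result uses Ladner's delayed diagonalization [10]. It also uses the idea of describing tilings on Medvedev frames, by which Almeida and Knudstorp [1] and Pawlowski [13] proved Medvedev's logic undecidable.

Section 2 introduces the fragments and the preservation properties. Section 3 gives the algorithms. Section 4 gives the matching reductions and the classification. Section 5 treats the failure of the classification for arbitrary connectives, and Section 6 concludes. Decidability of the criterion is proved in Appendix A.

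## 2 Preliminaries

We refer to [3] for inquisitive logic and to [14] for complexity theory. All sets of worlds are finite. Reductions are polynomial-time many-one unless stated otherwise.

### 2.1 Inquisitive logic and its fragments

A *model* consists of a set $W$ of worlds and an extension $V(p)\subseteq W$ for each atom $p$. Support at a state $s\subseteq W$ is defined by:

- $s\vDash p$ iff $s\subseteq V(p)$, and $s\vDash\bot$ iff $s=\emptyset$;
- $s\vDash\varphi\wedge\psi$ iff $s\vDash\varphi$ and $s\vDash\psi$;
- $s\vDash\varphi ⩔ \psi$ iff $s\vDash\varphi$ or $s\vDash\psi$;
- $s\vDash\varphi\to\psi$ iff every $t\subseteq s$ that supports $\varphi$ supports $\psi$.

We write $\neg\varphi$ for $\varphi\to\bot$. A *downset* is a nonempty family of states closed under subsets. A modal model also gives a downset $\Sigma(w)$ for each world $w$, by listing its members or its maximal members. Then $s\vDash\Box\varphi$ iff $\bigcup\Sigma(w)\vDash\varphi$ for all $w\in s$, and $s\vDash\boxplus\varphi$ iff $t\vDash\varphi$ for all $w\in s$ and $t\in\Sigma(w)$.

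**Definition 1 (Fragments).** A *connective* is a formula $c$ built from placeholders $X_1,\dots,X_r$ with ⊥, ∧, ⩔, →. The expression $c(\varphi_1,\dots,\varphi_r)$ has the support conditions obtained by substitution.

For a fixed finite set $\mathcal B$ of connectives, a *$\mathcal B$-formula* is built from atoms with ∧, ⩔ and the members of $\mathcal B$. Each connective counts as one symbol, and $|\varphi|$ is the number of nodes of the syntax tree.

The problem $\mathrm{MC}(\mathcal B)$ asks, given a model, a state $s$ and a $\mathcal B$-formula $\varphi$, whether $s\vDash\varphi$. The problem $\mathrm{MC}^\Box(\mathcal B)$ also allows $\Box$ and $\boxplus$.

**Definition 2 (Regular connectives).** A connective is *regular* if it is of one of the following types.

- **Type I.** It does not contain ⊥.
- **Type II.** It is a combination by ∧ and ⩔ of ⩔-free formulas.
- **Type III.** It is a formula $\beta$ of the following grammar, in which $\varphi$ is arbitrary:
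$$\alpha::= X_j\mid\bot\mid\neg\varphi\mid\alpha\wedge\alpha\mid\alpha ⩔ \alpha,\qquad \beta::=\alpha\mid\beta\wedge\beta\mid\beta ⩔ \beta\mid\alpha\to\beta.$$

We call the formulas $\alpha$ *simple*. A set $\mathcal B$ may mix the three types.

### 2.2 Interpretations

An *interpretation* on a set $G$ is a tuple $A=(A_1,\dots,A_r)$ of downsets on $G$. We put $A,u\vDash X_j$ iff $u\in A_j$ and keep the other clauses. This is intuitionistic semantics on the Medvedev frame of $G$. We write $c(A)=1$ if $A,G\vDash c$, and $c(A)=0$ otherwise. Inclusion, union and intersection of interpretations are componentwise.

Support holds at $\emptyset$ and passes to substates (*persistency*). Support at $u$ depends only on the restriction of $A$ to subsets of $u$.

The *colour* of a world $w$ is $\{j:\{w\}\in A_j\}$. A singleton supports $\varphi$ iff its colour, read as a Boolean valuation, satisfies $\varphi$ classically. A state supports $\neg\varphi$ iff none of its singletons supports $\varphi$. So support of a simple formula at $u$ depends only on the colours in $u$ and on which $A_j$ contain $u$.

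**Lemma 3.** Let $A$ be an interpretation on $G$. Let $\eta:\mathcal P(H)\to\mathcal P(G)$ be monotone, with $\eta(u)=\emptyset$ iff $u=\emptyset$. Suppose that whenever $v\subseteq\eta(u)$, there is $u'\subseteq u$ such that $\eta(u')$ and $v$ support the same formulas under $A$. Define the *pull-back* by $A^\eta_j=\{u:\eta(u)\in A_j\}$. Then $A^\eta,u\vDash\varphi$ iff $A,\eta(u)\vDash\varphi$.

*Proof.* By induction on $\varphi$. For implication, monotonicity carries a counterexample below $u$ to one below $\eta(u)$, and the last hypothesis gives the converse. ∎

In particular, the lemma applies to the direct image under any map $H\to G$.

Following [9, 4], a downset is *$K$-coherent* if every non-member includes a non-member of size at most $K$. The first part of the next lemma is standard.

**Lemma 4.** Let $K\ge1$.

1. If every $A_j$ is $K$-coherent, the states supporting $c$ under $A$ form a $|c|K$-coherent downset.
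2. For fixed $\mathcal B$ and $K$, support of all subformulas of a $\mathcal B$-formula at all states of size at most $K$ is computable in polynomial time.

*Proof.* (1) The bound is 1 for ⊥, the maximum of the two bounds for ∧, and their sum for ⩔. By persistency, an implication inherits the bound of its consequent. (2) Work from the leaves upwards. There are polynomially many states, and each value depends on at most $2^K$ values of each argument. ∎

### 2.3 Two preservation properties

**Definition 5.** Let $a\ne b$ be worlds of $G$. An interpretation is *$ab$-symmetric* if exchanging $a$ and $b$ leaves it unchanged. Two $ab$-symmetric interpretations are *variants* if they differ in at most one component, and there only on states containing both $a$ and $b$. A connective $c$

- *preserves meets* if $c(A\cap A')=\min(c(A),c(A'))$ for all variants $A,A'$;
- *preserves joins* if $c(A\cup A')=\max(c(A),c(A'))$ for all variants $A,A'$;
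- is *weakly monotone* if $c(A)\le c(A')$ for all variants $A\subseteq A'$.

Here $G$, $a$ and $b$ are arbitrary. Each preservation property implies weak monotonicity. The following examples are all regular.

| Connective | Preserves meets | Preserves joins |
|---|---|---|
| ∧, ⩔, ⊥, $\neg X$, $?X$, $\neg X\to Z$, $?\neg X\to Z$ | yes | yes |
| $(\neg X\to Z) ⩔ (\neg Y\to Z)$ | no | yes |
| $(\neg X ⩔ \neg Y)\to Z$ | yes | no |
| $X\to Y$, $?X\to{?Y}$ | no | no |

To check the table, let $x,y$ be the largest states supporting $\neg X,\neg Y$. Variants agree on singletons, so they have the same $x$ and $y$.

In the first row, the value depends monotonically on at most one membership that can vary. For instance, $?\neg X\to Z$ says that $x$ and $G\setminus x$ support $Z$, and at most one of them contains $a$ and $b$.

The next two connectives say that at least one, respectively both, of $x,y$ support $Z$. For the negative entries, take $G=\{a,b,d,d'\}$, $x=G\setminus\{d\}$ and $y=G\setminus\{d'\}$. Interpret $Z$ once by $\mathcal P(G)\setminus\{G,x\}$ and once by $\mathcal P(G)\setminus\{G,y\}$.

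For the last row, take $G=\{a,b\}$ and interpret $X$ and $Y$ by $\mathcal P(G)\setminus\{G\}$. Adding $G$ to the first component lowers the value from 1 to 0.

## 3 Model checking algorithms

Firstly, we show that a weakly monotone regular connective consults its arguments only at small states and at boundedly many large ones. Secondly, we use the preservation properties to control how these large states overlap.

### 3.1 Saturated states

Write $g\sim g'$ if $g$ and $g'$ have the same colour. A state is *saturated* if it is a union of $\sim$-classes. Let $\bar u$ be the least saturated state including $u$.

**Lemma 6.** Let $c$ be weakly monotone, and let $H$ be partitioned into pairs. Let $I\subseteq I'$ be interpretations on $H$ that are invariant under exchanging the two worlds of any pair, and that agree on the states including no pair. Then $c(I)\le c(I')$.

*Proof.* Take a minimal $u\in I'_j\setminus I_j$, and add to $I_j$ its orbit under the exchanges. The result is an invariant downset. The state $u$ includes a pair, and every added state includes that same pair. So we have passed to a larger variant. Repeat until $I'$ is reached. ∎

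**Lemma 7.** Let $c$ be of type III, let $A$ and $I$ be interpretations on $G$ and $H$, and let $\lambda:\mathcal P(H)\to\mathcal P(G)$. Suppose that:

1. $I,u$ and $A,\lambda(u)$ always support the same simple subformulas of $c$;
2. if $u'\subseteq u$, then $\lambda(u')$ supports every subformula of $c$ that $\lambda(u)$ supports.

Then $A,\lambda(u)\vDash c$ implies $I,u\vDash c$.

*Proof.* By induction on $\beta$ in Definition 2. Only implication needs comment. Let $\lambda(u)\vDash\alpha\to\beta$, and let $u'\subseteq u$ support $\alpha$. Then $\lambda(u')$ supports $\alpha$ and $\alpha\to\beta$, hence $\beta$. By induction, $u'\vDash\beta$. ∎

**Proposition 8.** For every weakly monotone regular connective $c$ there is $k\ge1$ with the following property. Let $A,A'$ be interpretations on $G$ that agree on states of size at most $k$. If, for every $j$, each saturated member of $A_j$ is in $A'_j$, then $c(A)\le c(A')$.

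*Proof.* We may assume $G\neq\emptyset$. In each case we construct interpretations $I\subseteq I'$ to which Lemma 6 applies.

**Type I.** Take $k=1$. Let $H=\{(g,g',e):g\sim g',\ e\in\{0,1\}\}$, with pairs $H_{g,g'}=\{(g,g',0),(g,g',1)\}$. Put
$$\rho(u)=\{g':H_{g,g'}\subseteq u\text{ for some }g\sim g'\},$$
$$\rho'(u)=\{g:H_{g,g'}\subseteq u\text{ for all }g'\sim g\}.$$
Both maps are monotone and invariant under the exchanges. They send $H$ to $G$, and they send states including no pair to $\emptyset$.

If $v\subseteq\rho(u)$, then $u'=\{(g,g',e)\in u:g'\in v\}$ satisfies $\rho(u')=v$. The same holds for $\rho'$, using the first coordinate.

Let $I_j=\{u:\rho(u)\in A_j\}$ and $I'_j=\{u:\rho'(u)\in A'_j\}$. Since $\overline{\rho'(u)}\subseteq\rho(u)$, the hypothesis on saturated states gives $I\subseteq I'$. The induction of Lemma 3 needs its condition on $\emptyset$ only for ⊥. Therefore $c(A)=c(I)\le c(I')=c(A')$.

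**Type II.** Use the same $k,H,\rho,\rho'$, and assign to $(g,g',e)$ the common colour of $g$ and $g'$. In the definitions of $I_j$ and $I'_j$, require in addition that every colour in $u$ contains $j$. Lemma 6 still applies. We claim that, for ⩔-free $\varphi$,
$$I,u\vDash\varphi\iff A,\rho(u)\vDash\varphi\ \text{ and every colour in $u$ satisfies }\varphi .$$

The cases of placeholders, ⊥ and ∧ are immediate. For $\varphi\to\psi$, the direction from right to left follows from the induction hypothesis and monotonicity of $\rho$.

Conversely, let $I,u\vDash\varphi\to\psi$. Singletons are sent to $\emptyset$, so by induction every colour in $u$ satisfies $\varphi\to\psi$. Let $v\subseteq\rho(u)$ support $\varphi$, and take $u'$ as above. Its colours occur in $v$, so they satisfy $\varphi$. Hence $u'\vDash\varphi$, so $u'\vDash\psi$, and so $v\vDash\psi$.

The claim gives $c(I)=c(A)$. The same argument gives $c(I')=c(A')$.

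**Type III.** Let $\Phi$ consist of the placeholders and the subformulas of $c$. Put $h=|\Phi|$ and $k=h^h$. For $y\subseteq G$, let $\tau(y)$ be the set of formulas in $\Phi$ that $y$ does *not* support under $A$. Call the sets $\tau(y)$ *profiles*.

Define $\hat\tau$ recursively. Put $\hat\tau(y)=\tau(y)$ if $|y|\le1$. For larger $y$, writing $J(y)=\bigcup_{v\subsetneq y}\hat\tau(v)$, put
$$\hat\tau(y)=\begin{cases}J(y)&\text{if $J(y)$ is a profile,}\\ \tau(y)&\text{otherwise.}\end{cases}$$
By induction, $\hat\tau$ is monotone, its values are profiles, and $\hat\tau(y)\subseteq\tau(y)$.

Call a state $y$ of any size a *jump* if $\hat\tau(y)\ne J(y)$. We show by induction that every jump has size at most $h^{|\hat\tau(y)|}$. Let $y$ be a jump with $|y|\ge2$, so that $J(y)$ is not a profile. For each formula in $J(y)$, choose a minimal $v\subsetneq y$ such that $\hat\tau(v)$ contains it. These are at most $h$ jumps, each with $|\hat\tau(v)|<|\hat\tau(y)|$. If their union $y'$ were a proper subset of $y$, then $J(y)=\hat\tau(y')$ would be a profile. So $y'=y$, and the bound follows.

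Let $B_j=\{y:X_j\notin\hat\tau(y)\}$. This is a downset including $A_j$ and agreeing with it on singletons. Its minimal non-members are jumps, so they have size at most $k$. They lie outside $A_j$, and therefore outside $A'_j$. Thus also $A'_j\subseteq B_j$.

Let $H=G\times\{0,1\}$, with pairs $\{g\}\times\{0,1\}$. For $u\subseteq H$ with projection $y\subseteq G$, define:

- if $u$ includes no pair, then $u\in I_j$ iff $u\in I'_j$ iff $y\in B_j$;
- if $u$ includes a pair, then $u\in I_j$ iff $\bar y\in A_j$, and $u\in I'_j$ iff $y\in A'_j$.

These families are downsets because $A_j,A'_j\subseteq B_j$. The hypothesis on saturated states gives $I\subseteq I'$, so $c(I)\le c(I')$ by Lemma 6. Every world of $H$ has the colour of its projection.

Now apply Lemma 7. If $u$ includes a pair, put $\lambda(u)=\bar y$. Otherwise let $\lambda(u)$ be any state with profile $\hat\tau(y)$. Condition 2 holds because $\hat\tau$ and $\tau$ are monotone and $\hat\tau(y)\subseteq\tau(\bar y)$.

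Condition 1 holds for placeholders by definition. A negation, or ⊥, fails at a state iff it fails at one of its singletons. So it belongs to all or to none of $\hat\tau(y)$, $\tau(y)$ and $\tau(\bar y)$, according to the colours in $u$. This gives condition 1 for all simple subformulas. Hence $c(A)\le c(I)$.

Finally, $A',y$ and $I',y\times\{0,1\}$ support the same simple formulas. Lemma 7, applied to the map $y\mapsto y\times\{0,1\}$, gives $c(I')\le c(A')$. ∎

### 3.2 Queries

Let all members of $\mathcal B$ be regular and weakly monotone. Fix $k$ as in Proposition 8 for all of them and for ∧ and ⩔. Consider a $\mathcal B$-formula $\varphi=c(\varphi_1,\dots,\varphi_r)$ and a state $s\neq\emptyset$. The arguments $\varphi_j$ define an interpretation $A$ on $s$.

A *query* is a pair $(j,t)$ such that $t\subseteq s$ is saturated, $|t|>k$, and all subsets of $t$ of size at most $k$ are in $A_j$. The query is *true* if $t\vDash\varphi_j$. The set $Q$ of queries has at most $r2^{2^r}$ elements. Let $M\ge1$ bound this number for all our connectives.

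Order queries by $(j,t)\le(j,t')$ iff $t\subseteq t'$. A *pattern* is a downward closed subset of $Q$, possibly empty. The true queries form a pattern $P^*$.

For a pattern $P$, let $A^P_j$ consist of the members of $A_j$ of size at most $k$, together with all subsets of the states $t$ with $(j,t)\in P$. Put $F(P)=c(A^P)$.

**Lemma 9.** The function $F$ is monotone, and $s\vDash\varphi$ iff $F(P^*)=1$. The set $Q$ and the table of $F$ are computable in polynomial time.

*Proof.* Every $A^P$ agrees with $A$ on states of size at most $k$, and $A^{P^*}$ also agrees with $A$ on saturated states. So the first two claims follow from Proposition 8.

Lemma 4(2) gives $Q$ and a membership test for each $A^P_j$. This downset is a union of one $(k+1)$-coherent downset and at most $M$ downsets that are 1-coherent. It is therefore $(k+1+M)$-coherent. By Lemma 4(1), we can find $c(A^P)$ by inspecting the substates of $s$ of bounded size. ∎

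Two queries $(j,t)$ and $(j',t')$ *overlap* if $j=j'$ and $t\cap t'\ne\emptyset$. Otherwise they are *disjoint*. We write $P-q$ for $P\setminus\{q\}$.

**Lemma 10.** Let $q\ne q'$ be overlapping maximal elements of a pattern $P$.

1. If $c$ preserves joins, then $F(P)=\max(F(P-q),F(P-q'))$.
2. If $c$ preserves meets, then $F(P-q-q')=\min(F(P-q),F(P-q'))$.

*Proof.* Let $q=(j,t)$, $q'=(j,t')$ and $a\in t\cap t'$. Add a new world $b$, and let $\pi:s\cup\{b\}\to s$ send $b$ to $a$ and fix the other worlds. The pull-back $D$ of $A^P$ is $ab$-symmetric. The states $t\cup\{b\}$ and $t'\cup\{b\}$ are maximal in $D_j$ and contain $a$ and $b$. So deleting one or both of them gives variants of $D$.

These three variants agree with the pull-backs of $A^{P-q}$, $A^{P-q'}$ and $A^{P-q-q'}$ on states of size at most $k$ and on saturated states. By Proposition 8 and Lemma 3, their values are $F(P-q)$, $F(P-q')$ and $F(P-q-q')$. Also $c(D)=F(P)$. Now apply Definition 5. ∎

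### 3.3 The algorithms

**Theorem 11.** For every finite $\mathcal B$, $\mathrm{MC}(\mathcal B)$ is in PSPACE. Suppose that all members of $\mathcal B$ are regular. Then the problem is in NP if they all preserve joins, in coNP if they all preserve meets, and in P if they all preserve both.

*Proof.* Depth-first evaluation of the support clauses has recursion depth $O(|\varphi|)$ and stores one state per level. This gives the first claim.

For the others, let $N=|\varphi|\,|s|$, and give the query $(j,t)$ the *weight* $|\varphi_j|\,|t|$. Pairwise disjoint queries have total weight at most $N-1$. Each algorithm checks atoms directly. At a compound formula it computes $F$ and makes recursive calls on some queries. By Lemma 9, the running time is polynomial if the total number of calls is.

**Joins.** Guess a pattern $P$ with $F(P)=1$ whose maximal elements are pairwise disjoint. Verify recursively that these elements are true.

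If this succeeds, then $P\subseteq P^*$, so $s\vDash\varphi$. Conversely, if $s\vDash\varphi$, then a minimal $P\subseteq P^*$ with $F(P)=1$ is a valid guess by Lemma 10(1). By induction, there are at most $N$ calls.

**Meets.** To verify $s\nvDash\varphi$, guess a pattern $P$ with $F(P)=0$ such that the minimal elements of $Q\setminus P$ are pairwise disjoint. Verify recursively that these elements are false.

If this succeeds, then $P^*\subseteq P$, so $s\nvDash\varphi$. Conversely, a maximal $P\supseteq P^*$ with $F(P)=0$ is a valid guess: two overlapping minimal elements $q,q'$ would contradict Lemma 10(2) for $P\cup\{q,q'\}$. Again there are at most $N$ calls.

**Both.** Maintain patterns $L\subseteq P^*\subseteq U$. Call a query $q$ *live* if there are patterns $P-q$ and $P$, both between $L$ and $U$, with $F(P-q)\ne F(P)$. The algorithm is the following.

```
L := ∅;  U := Q
while some query is live:
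    take a live query q of least weight and evaluate it recursively
    if q is true:  add to L all queries ≤ q
    otherwise:     remove from U all queries ≥ q
return F(L)
```

When no query is live, $F$ is constant between $L$ and $U$, so the answer is correct. The set of live queries can only shrink, and no query is evaluated twice.

*Claim. If $q$ is live and overlaps every live query, then $q$ is the only live query.*

Let $P$ show that $q$ is live, so that $F(P)=1$ and $F(P-q)=0$. Take a minimal pattern $P'$ between $L$ and $P$ with $F(P')=1$. It contains $q$ as a maximal element. Any other maximal element outside $L$ would be live, would overlap $q$, and would contradict Lemma 10(1). So every pattern including $L\cup\{q\}$ includes $P'$ and has value 1.

Dually, take a maximal pattern $P''$ between $P-q$ and $U$ with $F(P'')=0$. Then $q$ is minimal in $U\setminus P''$. Any other minimal element would be live and would contradict Lemma 10(2). So every pattern inside $U$ that omits $q$ lies inside $P''$ and has value 0.

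Thus, between $L$ and $U$, the value depends only on $q$. This proves the claim.

Let $q$ be the last query evaluated, if there is one, and let $w$ be its weight. Let $d$ be the largest weight of an earlier query, or 0 if there is none. When that earlier query was chosen, $q$ was live, so $d\le w$. By the claim, some live query was then disjoint from $q$, and its weight was at least $d$. So $w+d\le N-1$. By induction, the number of calls is at most
$$1+w^M+Md^M\le 1+(w+d)^M\le N^M. \qquad ∎$$

## 4 Complexity of model checking for the fragments

We now show that each failure of preservation lets a connective simulate a Boolean quantifier. Firstly, we extract a finite configuration from the failure and build a model from copies of it. Secondly, we define formulas that make the connective act on a single copy. Finally, we translate quantified Boolean formulas. These steps do not require regularity.

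### 4.1 Switches and switching models

Let $A$ be an $ab$-symmetric interpretation on $G$, and fix a component $i$. A *pivot* is a maximal member of $A_i$ containing $a$ and $b$. Deleting a set $T$ of pivots from $A_i$ gives a variant, denoted $A-T$.

**Definition 12 (Switches).** A *switch* for $c$ consists of such data $G,a,b,A,i$ and a set $T$ of pivots, in one of three forms.

- A *$\forall$-switch* has two pivots $T=\{t^0,t^1\}$, and for $T'\subseteq T$ we have $c(A-T')=1$ iff $T'=\emptyset$.
- An *$\exists$-switch* has two pivots $T=\{t^0,t^1\}$, and for $T'\subseteq T$ we have $c(A-T')=1$ iff $T'\ne T$.
- A *$\nexists$-switch* has $T=\{t\}$, with $c(A)=0$ and $c(A-T)=1$.

**Lemma 13.** A connective that is not weakly monotone has a $\nexists$-switch. A weakly monotone connective has a $\forall$-switch if it does not preserve joins, and an $\exists$-switch if it does not preserve meets.

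*Proof.* If $A,A'$ are variants, all interpretations between $A\cap A'$ and $A\cup A'$ are variants of one another.

Suppose that $A\subseteq A'$ and $c(A)>c(A')$. Pass from $A$ to $A'$ by adding minimal missing states one at a time. A step at which the value drops gives a $\nexists$-switch.

Now let $c$ be weakly monotone. If joins fail, there are variants with $c(A)=c(A')=0$ and $c(A\cup A')=1$. Take a minimal $D$ between $A\cap A'$ and $A\cup A'$ with $c(D)=1$. It is included in neither $A$ nor $A'$. So $D_i$ has maximal members $t^0\notin A_i$ and $t^1\notin A'_i$. These are distinct pivots, and by minimality they give a $\forall$-switch.

If meets fail, there are variants with $c(A)=c(A')=1$ and $c(A\cap A')=0$. Take a maximal $D$ between $A\cap A'$ and $A\cup A'$ with $c(D)=0$. Choose minimal $t^0\in A_i\setminus D_i$ and $t^1\in A'_i\setminus D_i$. These are distinct minimal non-members of $D_i$. Adding both to $D_i$ gives an $\exists$-switch. ∎

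Let $\theta=Q_1x_1\dots Q_lx_l\,\zeta$ be a closed formula, with $\zeta$ in negation normal form and $Q_n\in\{\forall,\exists,\nexists\}$. Here $\nexists x$ means $\neg\exists x$. Assume that for each quantifier used, some member of $\mathcal B$ has a switch of that form, and fix one.

For each $n$ take a fresh copy of the switch for $Q_n$, on a set $G_n$. Define a *block* $W_n$ and two *outcomes* $o_n^0,o_n^1\subseteq W_n$:

- for $\forall$ and $\exists$, let $W_n=G_n$ and $o_n^e=t^e$;
- for $\nexists$, let $W_n=G_n\cup\{w_n^0,w_n^1\}$ with two new worlds, and let $o_n^e=t\cup\{w_n^e\}$.

Neither outcome includes the other. The *switching model* has the set of worlds $W=\bigcup_nW_n$. An assignment $\sigma\in\{0,1\}^n$ is represented by the state
$$s_\sigma=o_1^{\sigma_1}\cup\dots\cup o_n^{\sigma_n}\cup W_{n+1}\cup\dots\cup W_l .$$
For each set $o\subseteq W$ used below, the model has an atom $p_o$ with extension $W\setminus o$. Thus $u\vDash p_o$ iff $u\cap o=\emptyset$.

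### 4.2 Formulas acting on one block

Fix $n$. Write $c,G,a,b,A,i,T$ for the data of the $n$-th switch, and put $R=(W\setminus G)\cup\{a,b\}$. Call a state *full* if

- it includes an outcome of every earlier block;
- it includes $\{a,b\}$ and all later blocks;
- in case $Q_n=\nexists$, it contains $w_n^0$ or $w_n^1$.

Fullness of $u$ depends only on $u\cap R$. The inquisitive disjunction of the atoms $p_{\{w\}}$ for $w\in o$ says that a state does not include $o$. Hence there is a formula $S_n$ of size $O(l)$, built with ∧ and ⩔, that is supported exactly by the states that are not full.

Define $\eta:\mathcal P(W)\to\mathcal P(G)$ by
$$\eta(u)=(u\setminus R)\cup\begin{cases}\emptyset&\text{if }u\cap R=\emptyset,\\ \{a,b\}&\text{if $u$ is full,}\\ \{a\}&\text{otherwise.}\end{cases}$$
Put $E_a=p_R$, $E_b=S_n$, and $E_g=p_{\{g\}}$ for the other $g\in G$. Then $u\vDash E_g$ iff $g\notin\eta(u)$.

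For a downset $D$ on $G$, let
$$[D]=\bigwedge_{v\subseteq G,\ v\notin D}\ \mathop{⩔}_{g\in v}E_g,$$
where an empty conjunction is $p_\emptyset$. Then $u\vDash[D]$ iff $\eta(u)\in D$.

For a formula $\psi$, let $\Gamma_n(\psi)=c(\chi_1,\dots,\chi_r)$, where
$$\chi_i=[A_i\setminus T] ⩔ ([A_i]\wedge\psi),\qquad \chi_j=[A_j]\quad(j\ne i).$$

**Lemma 14.** Let $z\subseteq R$ be full and let $T'\subseteq T$. Suppose that for all $t\in T$ and all full $z'\subseteq z$, we have $t\cup z'\vDash\psi$ iff $t\notin T'$. Then $G\cup z\vDash\Gamma_n(\psi)$ iff $c(A-T')=1$.

*Proof.* A state $u\subseteq G\cup z$ with $\eta(u)=t\in T$ has the form $t\cup z'$, with $z'\subseteq z$ full. So on $G\cup z$ the formulas $\chi_j$ define the pull-back of $A-T'$ along $\eta$.

The map $\eta$ is monotone and sends exactly the empty state to $\emptyset$. Given $v\subseteq\eta(u)$, form $u'$ from $v\setminus\{a,b\}$ by adding nothing, one world of $u\cap R$, or all of $u\cap R$, according as $v$ contains none, one or both of $a,b$. A single world is never full. So $\eta(u')$ is $v$ or its image under the exchange of $a$ and $b$.

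Since $A-T'$ is $ab$-symmetric, Lemma 3 applies. The result follows from $\eta(G\cup z)=G$. ∎

### 4.3 The translation

Obtain $\psi_l$ from $\zeta$ by replacing $\vee$ with ⩔, each literal $x_n$ with $p_{W_n\setminus o_n^1}$, and each literal $\neg x_n$ with $p_{W_n\setminus o_n^0}$. Then put $\psi_{n-1}=\Gamma_n(\psi_n)$ for $n=l,\dots,1$.

**Lemma 15.** For $\sigma\in\{0,1\}^n$, we have $s_\sigma\vDash\psi_n$ iff $\sigma$ satisfies $Q_{n+1}x_{n+1}\dots Q_lx_l\,\zeta$.

*Proof.* By descending induction on $n$. The case $n=l$ holds because the two outcomes of a block are incomparable. For the step, let $\sigma\in\{0,1\}^{n-1}$ and $z=s_\sigma\cap R$. Then $z$ is full and $s_\sigma=G\cup z$.

- Suppose that $Q_n$ is $\forall$ or $\exists$. Then $z$ has no full proper subset, and $t^e\cup z=s_{\sigma e}$. Apply Lemma 14 with $T'=\{t^e:s_{\sigma e}\nvDash\psi_n\}$. We get that $s_\sigma\vDash\psi_{n-1}$ iff both, respectively at least one, of $s_{\sigma0}$ and $s_{\sigma1}$ support $\psi_n$.

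- Suppose that $Q_n=\nexists$. The full subsets of $z$ are $z$ and the two sets $z^e=z\setminus\{w_n^{1-e}\}$, and $t\cup z^e=s_{\sigma e}$.

  If some $s_{\sigma e}$ supports $\psi_n$, Lemma 14 for $z^e$ and $T'=\emptyset$ gives $G\cup z^e\nvDash\psi_{n-1}$. By persistency, $s_\sigma\nvDash\psi_{n-1}$.

  If neither supports $\psi_n$, then by persistency neither does $t\cup z$. Lemma 14 for $z$ and $T'=T$ gives $s_\sigma\vDash\psi_{n-1}$. ∎

### 4.4 Complexity

By Lemma 15, $\theta$ is true iff $W\vDash\psi_0$. The switches are fixed, so the model has $O(l)$ worlds and atoms. The formula $\Gamma_n(\psi)$ contains $\psi$ once and has $O(l)$ further nodes. Hence $|\psi_0|=O(l^2+|\zeta|)$, and the translation takes polynomial time.

**Corollary 16.** Let $\mathcal B$ be any finite set of connectives. Then $\mathrm{MC}(\mathcal B)$ is NP-hard if some member does not preserve meets, and coNP-hard if some member does not preserve joins. It is PSPACE-hard if both failures occur.

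*Proof.* With a dummy variable $y$, the prefix $\exists x$ is equivalent to $\nexists y\nexists x$, and $\forall x$ is equivalent to $\nexists x\nexists y$. So a $\nexists$-switch gives PSPACE-hardness. If there is none, Lemma 13 supplies an $\exists$-switch, a $\forall$-switch, or both. We then reduce from satisfiability, validity, or truth of quantified Boolean formulas, respectively. ∎

We can now state the classification.

**Theorem 17.** Let $\mathcal B$ be a finite set of regular connectives. Then $\mathrm{MC}(\mathcal B)$ is

1. in P, if all members preserve both meets and joins;
2. NP-complete, if all preserve joins but not all preserve meets;
3. coNP-complete, if all preserve meets but not all preserve joins;
4. PSPACE-complete otherwise.

Moreover, $\mathrm{MC}^\Box(\mathcal B)$ is polynomial-time Turing equivalent to $\mathrm{MC}(\mathcal B)$. It is in P in case 1, in $\mathrm P^{\mathrm{NP}}$ in cases 2 and 3, and PSPACE-complete in case 4.

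*Proof.* The first part combines Theorem 11 and Corollary 16.

For the second, $\mathrm{MC}(\mathcal B)$ is a special case of $\mathrm{MC}^\Box(\mathcal B)$. Conversely, a formula $\Box\psi$ or $\boxplus\psi$ is supported at a state iff it is supported at all its singletons. If $\psi$ has no modalities, we find the supporting singletons by polynomially many calls to $\mathrm{MC}(\mathcal B)$. We can then replace the formula by a fresh atom. Repeating this removes all modalities. ∎

The theorem of [7] is case 4 for $\mathcal B=\{\bot,\to\}$. By the table in Section 2.3, all four cases occur.

Without ⊥ the criterion simplifies. Call $c$ a *lattice connective* if, under all interpretations, it is equivalent to $X_1\to X_1$ or to a fixed combination of placeholders by ∧ and ⩔.

**Corollary 18.** Let $\mathcal B$ be a finite set of ⊥-free connectives. If all are lattice connectives, then $\mathrm{MC}(\mathcal B)$ and $\mathrm{MC}^\Box(\mathcal B)$ are in P. Otherwise both are PSPACE-complete.

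*Proof.* Lattice connectives preserve meets and joins. So it suffices to show that every weakly monotone ⊥-free $c$ is a lattice connective.

The type I argument in Proposition 8 works for any equivalence relation $\sim$ and uses only the hypothesis on saturated states. Take the relation with a single class. Then $c(A)\le c(A')$ whenever $G\in A_j$ implies $G\in A'_j$ for all $j$.

In particular, $c(A)$ does not change if each $A_j$ that omits $G$ is replaced by $\{\emptyset\}$. After this replacement all nonempty states behave classically. So $c(A)$ is the classical truth function of $c$, applied to the conditions $G\in A_j$. This function is monotone, and it is true when all its arguments are. Hence $c$ is a lattice connective. ∎

## 5 Complexity beyond regular connectives

In this section we encode a computation in a single connective. We then choose the computation so that the fragment escapes the classification.

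### 5.1 The connective of a machine

Consider a deterministic machine running forever on an initially blank two-way tape. Its head starts at cell 0 and moves at every step. Some tape symbols are *flagged*. Its *spectrum* is the set of $n\ge1$ such that cell 0 holds a flagged symbol at time $2n-2$.

Define a table $\mathsf T(i,j)$ for $i,j\ge0$. The entry is an unflagged symbol $\#$ if $i=0$ or $j=0$. Otherwise it records the symbol in cell $i-j$ at time $i+j-2$, the control state if the head is there, and whether $i=j$. From the machine we can compute a function $f$ with
$$\mathsf T(i+1,j+1)=f\big(\mathsf T(i,j),\mathsf T(i,j+1),\mathsf T(i+1,j)\big).$$
Indeed, the arguments describe the same cell two steps earlier and its neighbours one step earlier. By parity, the head was not on the cell itself one step earlier. The entry $\#$ is read as an unvisited cell, except that $f(\#,\#,\#)=\mathsf T(1,1)$.

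Our connective has three placeholders whose truth values at a world determine its *sort* in $\mathbb Z_6$, through a fixed surjection. Worlds of odd sort are *rows*, and worlds of even sort are *columns*. For $J\subseteq\mathbb Z_6$, choose a negation $\kappa_J$ true exactly at the worlds with sort in $J$, and put $\varphi^J=\kappa_J\to\varphi$. A state supports $\varphi^J$ iff its part with sorts in $J$ supports $\varphi$.

The other placeholders are One, First, Last, Next, Succ, Test, $Y_0,Y_1,Z_0,Z_1$, and $X_\gamma$ for every possible entry $\gamma$. We write $\mathrm{Next}(x,y)$ for $\{x,y\}\vDash\mathrm{Next}$, we write $Y_e(x,t)$ for $\{x\}\cup t\vDash Y_e$, and so on. Indices of $Y$ and $Z$ are read modulo 2. For $x$ of sort $e$, let $\mathrm{miss}(x,t)$ mean that no $y\in t$ of sort $e+1$ satisfies $\mathrm{Next}(x,y)$.

We impose the following conditions for every $e\in\mathbb Z_6$. The worlds $x,y,x'$ have sorts $e,e+1,e+2$, and $t$ is any set of worlds whose sorts have parity opposite to $e$.

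1. If $\mathrm{Next}(x,y)$ and $\mathrm{Next}(y,x')$, then $\mathrm{Last}(x)$ or $\mathrm{Succ}(x,x')$.
2. Let $e$ be even and $\mathrm{Next}(x,y)$. Then $\mathrm{First}(x)$ implies $\mathrm{First}(y)$; $\mathrm{Last}(x)$ is equivalent to $\mathrm{Last}(y)$; and $\mathrm{Last}(x)$ implies $X_\gamma(x,y)$ for some flagged $\gamma$.
3. Each pair of a row and a column supports exactly one $X_\gamma$, which gives its *entry*. The entry is $\#$ if the row or the column is First. The four entries given by a Succ-step of rows and a Succ-step of columns obey $f$.
4. If $\mathrm{miss}(x,t)$, then $Z_e(t)$.
5. If $\mathrm{First}(x)$ and $Y_e(x,t)$, then $\mathrm{miss}(x,t)$.
6. If $\mathrm{Succ}(x,x')$ and $Y_e(x',t)$, then $Y_e(x,t)$ or $\mathrm{miss}(x',t)$.
7. If $\mathrm{Last}(x)$ and $Z_e(t)$, then $Y_e(x,t)$.

These conditions amount to finitely many clauses "all of $\alpha_1,\dots,\alpha_m$ imply one of $\beta_1,\dots,\beta_{m'}$". Each clause ranges over one world of each sort in some set $J$, and possibly over a set $t$ of worlds of other sorts.

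At the state formed by these worlds, each basic assertion is expressed by a placeholder restricted to the relevant sorts. The exception is $\mathrm{miss}(x,t)$, which is expressed by $\mathrm{Next}\to(\neg\kappa_{\{e\}} ⩔ \neg\kappa_{\{e+1\}})$. Translate the clause as
$$\Big(\bigwedge_{e\in J}\mathrm{One}^{\{e\}}\wedge\bigwedge_i\alpha_i\Big)\to\Big(\mathop{⩔}_i\beta_i\ ⩔\ \mathop{⩔}_{e\in J}\neg\kappa_{\{e\}}\Big).$$

Let $\Theta$ be the conjunction of these formulas and $\neg\neg\mathrm{One}$. If a state supports $\Theta$, all its singletons support One, so conditions 1–7 hold in it. The converse holds when One is supported exactly by the states of size at most 1, since a counterexample to the displayed formula then has exactly one world of each sort in $J$.

The connective of the machine is
$$c=(\Theta\wedge\mathrm{Test})\to\big(\neg(\mathrm{First}\wedge\kappa_{\{0\}})\ ⩔\ Z_0^{\{1,3,5\}}\ ⩔\ Z_1^{\{0,2,4\}}\big).$$

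### 5.2 Complexity

**Lemma 19.** If the spectrum is finite, then $\mathrm{MC}(\{c\})$ is in P. If it is cofinite, then $\mathrm{MC}(\{c\})$ is coNP-hard.

*Proof.* Under any interpretation, let $u$ support the antecedent of $c$ but not its consequent. Then $u$ contains a First world $z_0$ of sort 0. By condition 4, applied to the rows and to the columns of $u$, every world of $u$ has a Next-partner of the following sort. So we can choose $z_0,z_1,\dots$ in $u$, with $z_j$ of sort $j \bmod 6$ and $\mathrm{Next}(z_j,z_{j+1})$.

Let $n$ be least with $\mathrm{Last}(z_{2n})$, or $n=\infty$ if there is none. By conditions 1 and 2, $z_1$ is First and $\mathrm{Succ}(z_j,z_{j+2})$ holds for $j<2n$. By condition 3, the entry of $(z_{2i+1},z_{2j})$ is $\mathsf T(i,j)$ for all finite $i,j\le n$. The entries record the diagonal, so these rows are distinct for $i\ge1$. Hence $n$ is finite, and by condition 2 it belongs to the spectrum.

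Let $v=\{z_0,\dots,z_{2n+2}\}$. For $e\in\{0,1\}$, let $t$ be the part of $v$ of parity opposite to $e$. Then $\mathrm{miss}(z_{2i+e},t)$ fails for all $i\le n$. By conditions 5 and 6, so does $Y_e(z_{2i+e},t)$. By condition 7, so does $Z_e(t)$. Thus $v$ fails the consequent, and by persistency it supports the antecedent.

If the spectrum is finite, $c$ is therefore $K$-coherent under all interpretations, for a fixed $K$. Lemma 4(2) then evaluates every subformula headed by $c$. The input is a combination of such subformulas and atoms by ∧ and ⩔, which proves the first claim.

Now let the spectrum be cofinite, and let $\zeta(x_0,\dots,x_m)$ be in negation normal form. Choose $n$ in the spectrum with $m\le n\le m+O(1)$ and $n\equiv2\pmod 3$. Take worlds $z_0,\dots,z_{2n+1}$, where $z_j$ has sort $j\bmod 6$, and put $z_{2n+2}=z_0$. Interpret the three sort placeholders by suitable powersets. Interpret the following placeholders by the downsets generated by the listed states:

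- One: all singletons;
- First: $\{z_0\}$ and $\{z_1\}$;
- Last: $\{z_{2n}\}$ and $\{z_{2n+1}\}$;
- Next: $\{z_j,z_{j+1}\}$ for $j\le 2n+1$;
- Succ: $\{z_j,z_{j+2}\}$ for $j<2n$;
- $X_\gamma$: $\{z_{2i+1},z_{2j}\}$ for $i,j\le n$ with $\mathsf T(i,j)=\gamma$.

For $e\in\{0,1\}$ put $t_{e,i}=\{z_{e+1},z_{e+3},\dots,z_{2i+e+1}\}$. Let $Y_e$ consist of the states including none of the sets $\{z_{2i+e}\}\cup t_{e,i}$ with $i\le n$. Let $Z_e$ consist of the states not including $t_{e,n}$. Conditions 1–7 hold by construction, so every state supports $\Theta$.

Replace each $z_j$ by two copies $z_j^0,z_j^1$ and pull back. By Lemma 3, $\Theta$ still holds everywhere. Each original downset has polynomially many minimal non-members. As in Section 4.2, its pull-back is therefore defined by a polynomial-size combination of the atoms $p_{\{z_j^0,z_j^1\}}$.

For Test, substitute $\zeta$ with $\vee$, $x_j$ and $\neg x_j$ replaced by ⩔, $p_{\{z_j^0\}}$ and $p_{\{z_j^1\}}$. A state fails the consequent of $c$ iff it contains a copy of every $z_j$. By persistency, the whole model fails the resulting formula iff some state with exactly one copy of each $z_j$ supports Test. This happens iff $\zeta$ is satisfiable. ∎

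**Theorem 20.** If P ≠ NP, there is a connective $c$ such that $\mathrm{MC}(\{c\})$ is not in P and is neither NP-hard nor coNP-hard, even under polynomial-time Turing reductions.

*Proof.* Given a program $e$, consider the machine that first runs $e$ to obtain a connective $d$, and then goes through the following stages.

- In stage $2j$ it keeps cell 0 flagged. It searches for an input on which the $j$-th clocked polynomial-time machine disagrees with $\mathrm{MC}(\{d\})$.
- In stage $2j+1$ it keeps cell 0 unflagged. It searches for an input on which the $j$-th clocked polynomial-time oracle machine, with oracle $\mathrm{MC}(\{d\})$, disagrees with SAT.

A stage ends when such an input is found. The connective of this machine is computable from $e$. By Kleene's recursion theorem, there is a program $e$ whose output $d$ is the connective $c$ of its own machine.

If an even stage never ends, then $\mathrm{MC}(\{c\})$ is in P and the spectrum is cofinite. If an odd stage never ends, then SAT reduces to $\mathrm{MC}(\{c\})$ and the spectrum is finite. In both cases Lemma 19 gives P = NP. So every stage ends. Hence $\mathrm{MC}(\{c\})$ is not in P, and neither SAT nor its complement Turing-reduces to it. ∎

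## 6 Conclusions

We classified model checking for the fragments of InqB generated by ∧, ⩔ and finitely many regular connectives. Failure to preserve meets provides an existential quantifier, and failure to preserve joins provides a universal one. For regular connectives there is no other source of hardness, while for arbitrary connectives the classification fails unless P = NP.

We have not treated fragments lacking ∧ or ⩔, or connectives defined with tensor disjunction. It also remains to determine the modal problems in cases 2 and 3 of Theorem 17 up to many-one equivalence.

## A Deciding the criterion

**Proposition 21.** Given a regular connective, it is decidable whether it preserves meets and whether it preserves joins.

*Proof.* **Type I.** By the proof of Corollary 18, each property holds iff $c$ is a lattice connective. There are finitely many lattice connectives of a given arity, up to equivalence.

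By [11], every finite rooted poset with a greatest element is a p-morphic image of a Medvedev frame. A finite intuitionistic countermodel to a ⊥-free formula remains one when we add a greatest point at which all placeholders hold. So ⊥-free formulas are equivalent under all interpretations iff they are intuitionistically equivalent, which is decidable.

**Types II and III.** It suffices to compute a bound on the size of a smallest counterexample. By Lemma 13, any failure of preservation is exhibited by the at most four interpretations $D=A-T'$ of a switch. Let $h$ be the number of subformulas of $c$.

Form a family $\mathcal T$ of states, starting with $G$, the pivots in $T$ and their union. Whenever a member fails a subformula $\varphi\to\psi$ under some $D$, add a substate supporting $\varphi$ but not $\psi$ under $D$. Choose the member itself if possible.

A proper substate chosen in this way supports $\varphi$ under $D$, which its parent does not. So this process has depth and branching at most $4h$. Finally, close $\mathcal T$ under exchanging $a$ and $b$. The size of $\mathcal T$ is computably bounded, and it contains a witness for every such failure at each of its members.

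Partition $G$ into *cells*. One cell is $\{a,b\}$. The other worlds are grouped by their colour and by the members of $\mathcal T$ that contain them. Let $G_0$ contain two representatives of each cell, or one if the cell is a singleton. For $u\subseteq G_0$, let $\iota(u)$ be the union of $u$ with the cells whose representatives all lie in $u$.

The map $\iota$ is an order embedding. It fixes singletons, preserves the set of colours, and commutes with the exchange of $a$ and $b$. Moreover, $\iota(x\cap G_0)=x$ for $x\in\mathcal T$. We now define interpretations $D^\circ$ on $G_0$ with $c(D^\circ)=c(D)$.

For type III, put $D^\circ_j=\{u:\iota(u)\in D_j\}$. Then $u$ and $\iota(u)$ support the same simple formulas, so $c(D)\le c(D^\circ)$ by Lemma 7. Conversely, if $x\in\mathcal T$ fails a subformula $\beta$ under $D$, then $x\cap G_0$ fails it under $D^\circ$. This follows by induction on $\beta$, using the witnesses in $\mathcal T$.

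For type II, call the members of $\mathcal T$ and the singletons of $G_0$ *tests*. Put $u\in D_j^\circ$ iff all tests included in $\iota(u)$ are in $D_j$. By induction, $u$ supports a ⩔-free subformula under $D^\circ$ iff all these tests support it under $D$. For implication, the direction from right to left is immediate. In the other direction, a failing test includes a witness that is again a test. This witness is $\iota(v)$ for some $v\subseteq u$, and by persistency and induction $v$ is a witness under $D^\circ$. Since $G$ is a test, $c(D^\circ)=c(D)$.

In both cases the interpretations $D^\circ$ are variants, and $D\mapsto D^\circ$ preserves their intersections and unions. For unions in type II, note that $t^0\cup t^1$ is a test outside $A_i$, so $\iota(u)$ cannot include both pivots when $u\in A_i^\circ$. The same failure of preservation therefore occurs on $G_0$, whose size is computably bounded. ∎
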